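# Exact recovery analysis of non-negative orthogonal matching pursuit for sparse deconvolution on arbitrarily fine grids

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves exact recovery guarantees for Non-Negative Orthogonal Matching Pursuit (NNOMP) with dictionaries whose mutual coherence is arbitrarily close to one. The dictionaries consist of $n$ sampled Gaussian pulses or real exponentials. From $2K+1$ samples, NNOMP recovers every non-negative $K$-sparse vector in $O(\log^{2K}n)$ iterations, with no condition on the separation or the amplitudes of the spikes. With noisy data, it reaches the noise level up to a constant factor in as many iterations. For Gaussian deconvolution with bounded spike density, the count drops to $\log n$ times a polynomial in the inverse separation and the dynamic range. For a fixed configuration of interior spikes, it is at most $2K\log_2n+O(1)$. In contrast, OMP needs at least of the order of $n^{1/3}$ iterations to select two adjacent spikes, and never does so when the samples are few.

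*Keywords:* Greedy algorithms; Non-negativity; Coherent dictionaries; Sparse deconvolution; Total positivity.

## 1. Introduction

Non-negative greedy algorithms select one atom per iteration and update the coefficients by Non-Negative Least Squares (NNLS). NNOMP [2, 19] and NNOLS [18] are the non-negative versions of Orthogonal Matching Pursuit (OMP) and Orthogonal Least Squares (OLS). Their empirical advantage is most visible in problems such as spike deconvolution, where neighboring atoms are almost collinear [11].

The available theory concerns the opposite regime. Nguyen, Soussen, Idier and Djermoune [12] proved $K$-step recovery when the mutual coherence is below $\frac1{2K-1}$. Their proof shows that the constrained and unconstrained algorithms then have the same iterates, so it cannot account for any benefit of the constraint. They left the analysis of correlated dictionaries open, with Gaussian deconvolution as their leading example.

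The present paper provides such an analysis. It covers Gaussian deconvolution and multi-exponential fitting, with any grid step. Recovery in $K$ steps is impossible there, because wrong atoms are selected. The question is how many iterations are needed before NNLS sets all their weights to zero.

The first contribution is a bound which holds for all non-negative $K$-sparse vectors and is polylogarithmic in the number $n$ of atoms. The second is a set of logarithmic bounds under quantitative assumptions on the signal, one of which is polynomial in all the parameters of the signal. The third is a lower bound for OMP. It shows that the sign constraint can yield an exponential gain, or turn failure into exact recovery.

Section 2 sets the notations and discusses earlier work. Section 3 states the recovery results and gives the main arguments, the technical steps being left to the Appendix. Section 4 compares NNOMP with OMP, and Section 5 discusses the limits of the analysis.

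## 2. Notations and background

### 2.1. Notations

The Euclidean norm is $\|\cdot\|$. The letters $c$ and $C$ denote positive constants which may change from line to line. They are absolute unless stated otherwise. Sign changes of a finite sequence are counted after deleting its zero entries.

Atoms are indexed by the grid $\mathcal G=\{\frac1n,\frac2n,\dots,1\}$, with $n\ge2$. The data are $\mathbf y=A\mathbf x^*+\mathbf e$. The vector $\mathbf x^*\ge\mathbf 0$ has support $S^*=\{t_1<\dots<t_K\}\subset\mathcal G$ and amplitudes $x_1^*,\dots,x_K^*>0$. Its dynamic range is measured by $\rho=\|\mathbf x^*\|_1/\min_ix_i^*$.

### 2.2. Exponential dictionaries

Fix reals $z_1<\dots<z_m$ and positive weights $\omega_1,\dots,\omega_m$, and let $Z=\max(1,|z_1|,|z_m|)$. **Throughout the paper, $m\ge2K+1$.** Define

$$\mathbf a(t)=\frac1{\nu(t)}\big(\omega_ie^{z_it}\big)_{i\le m},$$

where $\nu(t)>0$ is such that $\|\mathbf a(t)\|=1$. For a finite set $X$, the matrix $A_X$ has columns $\mathbf a(u)$, $u\in X$. The dictionary is $A=A_{\mathcal G}$.

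This is the model of multi-exponential fitting. It also contains Gaussian deconvolution with arbitrary sampling instants $\chi_i$. Indeed, the pulse $\big(e^{-(\chi_i-t)^2/2\sigma^2}\big)_i$ is proportional to $\mathbf a(t)$ for $z_i=\chi_i/\sigma^2$ and $\omega_i=e^{-\chi_i^2/2\sigma^2}$.

The quantities $(\log\nu)'(t)$ and $\|\mathbf a'(t)\|^2$ are the mean and the variance of the $z_i$ under the weights $a_i(t)^2$. Hence $|(\log\nu)'|\le Z$ and $\|\mathbf a'\|\le Z$. In particular, the mutual coherence of $A$ is at least $1-Z^2/2n^2$.

The correlation function of $\mathbf v\in\mathbb R^m$ is $p_{\mathbf v}(t)=\langle\mathbf v,\mathbf a(t)\rangle$.

### 2.3. Non-negative greedy algorithms

We study NNOMP as stated in [12, Algorithm 2], without the limit of $K$ iterations. Starting from $S_0=\emptyset$, the iterate $\mathbf x^{(k)}$ minimizes $\|\mathbf y-A\mathbf x\|$ over the vectors $\mathbf x\ge\mathbf 0$ supported in $S_k$. Set

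$$\mathbf r_k=\mathbf y-A\mathbf x^{(k)},\qquad p_k=p_{\mathbf r_k},\qquad h_k=\max_{\mathcal G}p_k .$$

The algorithm stops if $h_k\le0$. Otherwise it selects any $s_k\in\mathcal G$ with $p_k(s_k)=h_k$ and sets $S_{k+1}=S_k\cup\{s_k\}$. Then $\|\mathbf r_{k+1}\|^2\le\|\mathbf r_k\|^2-h_k^2$.

The atoms in $J_k=\operatorname{supp}\mathbf x^{(k)}$ are called *active*. The NNLS optimality conditions read

$$p_k\le0\ \text{ on }S_k,\qquad p_k=0\ \text{ on }J_k. \tag{1}$$

They give $\langle\mathbf r_k,\mathbf y\rangle=\|\mathbf r_k\|^2$. By the Cauchy–Schwarz inequality, every $\mathbf x$ therefore satisfies

$$\sum_{u\in\mathcal G}x_u\,p_k(u)\ge\|\mathbf r_k\|\big(\|\mathbf r_k\|-\|\mathbf y-A\mathbf x\|\big). \tag{2}$$

When $\mathbf e=\mathbf 0$, taking $\mathbf x=\mathbf x^*$ yields

$$\|\mathbf r_k\|^2\le\|\mathbf x^*\|_1h_k,\qquad |p_k(t_i)|\le\rho h_k\quad(1\le i\le K). \tag{3}$$

NNOLS instead selects the atom giving the smallest next residual. Both algorithms can be run with *support compression* [11], which replaces $S_k$ by $J_k$ after each update. Compression is used below only when stated.

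### 2.4. Earlier analyses

#### 2.4.1. $K$-step analyses

The analyses in [12, 16], like Tropp's for OMP [17], guarantee that no wrong atom is selected. Elvira *et al.* [5] obtained this property without separation for a class of kernels with a cusp at the origin. They also observed that it fails at the first iteration in Gaussian deconvolution.

#### 2.4.2. Identifiability

Positive spikes are determined by $2K+1$ measurements from a Chebyshev system, whatever their separation. This fact and its stable versions underlie non-negative super-resolution [4, 10, 15]. It implies that NNOMP eventually finds $\mathbf x^*$, but gives only the trivial bound of $n$ iterations.

#### 2.4.3. Convergence rates

NNOMP is a fully corrective conditional gradient method. Locatello *et al.* [9] proved a linear rate governed by the squared cone width of the dictionary. Here two adjacent atoms span a face of the cone, so this width is at most $Z/n$, and the resulting count exceeds $n$ on fine grids. The related Lawson–Hanson algorithm has a bound polynomial in $n$ and in a condition measure [7], and is exponential in the worst case [3].

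The closest results are those of Pieper and Walter [13] and of Flinth, de Gournay and Weiss [6]. They prove eventual linear convergence of point-insertion methods for regularized problems over measures. Both require a nonzero, non-degenerate optimal dual certificate, and their constants depend on the solution. In noiseless recovery the optimal residual is zero, so these results do not apply.

## 3. Exact recovery and iteration counts

### 3.1. Main results

**Theorem 3.1** (uniform recovery). *There is $\gamma\ge1$, depending only on $K$ and $(z_i,\omega_i)_{i\le m}$, with the following property. For every $n$, every $K$-sparse $\mathbf x^*\ge\mathbf 0$ and every $\mathbf e$, NNOMP reaches $\|\mathbf r_T\|\le\gamma\|\mathbf e\|$ after*

$$T\le\big(C(K+Z)^8\log n\big)^{2K}$$

*iterations. All earlier iterates have at most $2K$ nonzero entries. If $\mathbf e=\mathbf 0$, then $\mathbf x^{(T)}=\mathbf x^*$.*

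The next result removes the exponential dependence on $K$. It allows spikes much closer than the pulse width.

**Theorem 3.2** (polynomial bound). *Consider Gaussian pulses of width $\sigma\le1$, sampled at $0,\tau,2\tau,\dots,1$, and let $\mathbf e=\mathbf 0$. Assume that every interval of length $\sigma$ contains at most $\sigma/(100\tau)$ spikes. Let $0<\delta\le\sigma/2$ be a lower bound on the distance between spikes. Then NNOMP recovers $\mathbf x^*$ in at most*

$$\rho\,\delta^{-C}\log n$$

*iterations, where $C$ depends only on the oversampling ratio $\sigma/\tau$.*

The last result describes the limit of fine grids.

**Theorem 3.3** (fine grids). *Let $\mathbf e=\mathbf 0$ and $\rho\le\rho_0$. Assume that the points $0,t_1,\dots,t_K,1$ are at least $\delta$ apart. Then $\mathbf x^*$ is recovered:*

1. *by NNOMP in at most $2K\log_2n+C$ iterations;*
2. *by NNOMP with support compression in at most $C\log^{K+1}n$ iterations;*
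3. *by NNOLS, with or without compression, in at most $C\log n$ iterations.*

*Here $C$ depends only on $K$, $\delta$, $\rho_0$ and $(z_i,\omega_i)_{i\le m}$.*

*Proof.* See Appendix 6.6. □

### 3.2. Proof of Theorem 3.1

A function or a sequence has an *alternation of length $\ell$* if it takes nonzero values of alternating signs at $\ell$ increasing points, the last value being positive. The first lemma is the classical variation diminishing property [8].

**Lemma 3.1.** *Let $\mathbf v=A_X\mathbf c$, where $\mathbf c\ne\mathbf 0$ has $d$ sign changes.*

*(a) The vector $\mathbf v$ has at most $d$ sign changes, and $\mathbf v\ne\mathbf 0$ if $d<m$.*

*(b) The correlation function of any nonzero vector with at most $d$ sign changes has at most $d$ real zeros, counted with multiplicity.*

*(c) If $p_{\mathbf v}$ has an alternation of length $\ell$, so does $\mathbf c$.*

*Proof.* See Appendix 6.1. □

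This is where non-negativity enters. For $\mathbf x\ge\mathbf 0$, the vector $\mathbf x^*-\mathbf x$ has at most $K$ positive entries. It has therefore at most $2K$ sign changes, however many atoms have been selected. In particular, $A\mathbf x=A\mathbf x^*$ implies $\mathbf x=\mathbf x^*$.

**Lemma 3.2** (polynomial model). *For $d\ge1$, there are an integer $1\le D\le C(d+Z)$ and an open cone $\mathcal U_d\subset\mathbb R^m$ containing all nonzero vectors with at most $d$ sign changes, such that the following holds. For $\mathbf v\in\mathcal U_d$, the function $p_{\mathbf v}$ has at most $d$ zeros in $[0,1]$. Moreover $p_{\mathbf v}=PG$ on $[0,1]$, where $P$ is a real polynomial of degree at most $D$, $G>0$ and $|(\log G)'|\le D$.*

*Proof.* See Appendix 6.2. □

**Lemma 3.3** (packing). *Let $u_1,\dots,u_N\in\mathcal G$, and let $f_1,\dots,f_N$ be correlation functions of vectors in $\mathcal U_{2K}$. Assume that*

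$$f_i(u_j)\le0\ \ (j<i),\qquad f_i(u_i)=1,\qquad|f_i(u_j)|\le2K\ \ (j>i).$$

*Then $N\le B:=C(K+Z)^8\log n$.*

*Proof.* See Appendix 6.3. □

The theorem follows in three steps.

*Step 1: the iterates are sparse.* The unit vectors with at most $2K$ sign changes form a compact subset of $\mathcal U_{2K}$. Choose $\gamma\ge1$ so that its $2/\gamma$-neighborhood lies in $\mathcal U_{2K}$. Call $k$ *regular* if $\|\mathbf r_k\|>\gamma\|\mathbf e\|$. By (2) with $\mathbf x=\mathbf x^*$, we have $h_k>0$ at every regular index. So the regular indices are $0,\dots,T-1$, and $\|\mathbf r_T\|\le\gamma\|\mathbf e\|$.

For regular $k$, the vector $\mathbf r_k-\mathbf e=A(\mathbf x^*-\mathbf x^{(k)})$ is nonzero and has at most $2K$ sign changes. After normalization, it is within $2\|\mathbf e\|/\|\mathbf r_k\|<2/\gamma$ of $\mathbf r_k/\|\mathbf r_k\|$. Thus $\mathbf r_k\in\mathcal U_{2K}$, and (1) gives $|J_k|\le2K$.

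*Step 2: few atoms can be the heaviest new atom.* Let $k_0<k$ be regular. Since $\|\mathbf r_k\|<\|\mathbf r_{k_0}\|$, the set $J_k\setminus S_{k_0}$ is not empty. Let $u(k_0,k)$ be its element of largest weight in $\mathbf x^{(k)}$, the leftmost one in case of a tie. We claim that for fixed $k_0$, the atom $u(k_0,k)$ takes at most $B$ values as $k$ varies.

List these values as $u_i=s_{l_i}$, with $k_0\le l_1<\dots<l_N$, and set $f_i=p_{l_i}/h_{l_i}$. Then $f_i(u_i)=1$ and $f_i\le1$ on $\mathcal G$. By (1), $f_i(u_j)\le0$ for $j<i$.

Now let $j>i$ and write $u_j=u(k_0,k)$, so that $k>l_j>l_i$. Inequality (2) gives $\sum_ux_u^{(k)}f_i(u)\ge0$. The terms with $u\in S_{k_0}$ are non-positive by (1). Apart from the term of $u_j$, at most $2K-1$ terms remain, and each is at most $x^{(k)}_{u_j}$. Hence $f_i(u_j)\ge-2K$, and Lemma 3.3 proves the claim.

*Step 3: encoding the iterations.* Given a regular $k$, start from $k_0=0$. As long as $k_i<k$, let $k_{i+1}$ be the first index such that $u(k_i,k)\in S_{k_{i+1}}$. Then $k_i<k_{i+1}\le k$. The atoms $u(k_i,k)$ are distinct elements of $J_k$, so the chain reaches $k$ in at most $2K$ steps.

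By Step 2, each $k_i$ has at most $B$ possible successors, whatever $k$ is. Therefore

$$T\le1+B+\dots+B^{2K}\le(B+1)^{2K}.$$

If $\mathbf e=\mathbf 0$, then $\mathbf r_T=\mathbf 0$ and so $\mathbf x^{(T)}=\mathbf x^*$. □

### 3.3. Proof of Theorem 3.2

We show that the distance from a new atom to the previous ones is at least a fixed fraction of its distance to $S^*$. The first ingredient is a consequence of Markov's inequality.

**Lemma 3.4** (spacing). *Let $\mathbf v\ne\mathbf 0$ have at most $d$ sign changes, and let $M=7D^3$, with $D$ as in Lemma 3.2. Let $I$ be a segment with endpoints in $\mathcal G$, and let $s\in I\cap\mathcal G$. Assume that $p_{\mathbf v}(s)>0$ and that $|p_{\mathbf v}|\le Hp_{\mathbf v}(s)$ on $I\cap\mathcal G$. Then every $u\in\mathcal G$ with $p_{\mathbf v}(u)\le0$ satisfies $|u-s|\ge|I|/(2MH)$.*

*Proof.* See Appendix 6.4. □

We may assume $n\ge2/\delta$, since NNOMP never needs more than $n$ iterations. For $0<\eta\le\delta/3$, let $\kappa(\eta)$ be the supremum of $1/\sigma_{\min}(A_X)$ over the sets

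$$X=\{t_1<\xi_1<t_2<\dots<\xi_{K-1}<t_K\}$$

whose consecutive points are at least $\eta$ apart. Here $\sigma_{\min}$ is the smallest singular value. By Lemma 3.1(a) and compactness, $1\le\kappa(\eta)<\infty$. Set

$$\eta_0=\min\Big\{\frac\delta4,\ \frac1{\sqrt{2K}\,Z\,\kappa(\delta/3)}\Big\},\qquad H=2\rho\sqrt{2K}\,\kappa(\eta_0).$$

**Lemma 3.5** (flatness). *If $s_k\notin S^*$, there is a spike $t_j$ such that $p_k\ge-Hh_k$ on the segment between $s_k$ and $t_j$.*

*Proof.* The idea is to perturb the residual so that every spike carries a positive bump of the correlation function. A deep valley between $s_k$ and the spikes would then create one bump too many.

Write $s=s_k$. In each gap $(t_i,t_{i+1})$, choose a grid point $\xi_i$ at distance at least $\delta/3$ from both ends. Let $\mathbf v=A_X\mathbf c$ be defined by

$$p_{\mathbf v}(t_i)=2\rho,\qquad p_{\mathbf v}(\xi_i)=-2\rho .$$

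Then $\|\mathbf v\|\le2\rho\sqrt{2K}\,\kappa(\delta/3)\le H$. By Lemma 3.1(c), $\mathbf c$ is negative at every $\xi_i$.

Put $g=p_k+h_kp_{\mathbf v}$. The coefficient vector $\mathbf x^*-\mathbf x^{(k)}+h_k\mathbf c$ can be positive only on $S^*$. So $g$ has no alternation of length $2K+1$. Moreover $g(t_i)>0$ by (3), and $g(\xi_i)<0$.

*Case 1: $s\notin[t_1,t_K]$, or $\operatorname{dist}(s,S^*)\le\eta_0$.* We first check that $p_{\mathbf v}(s)\ge0$. In the first situation, $p_{\mathbf v}$ has $2K-2$ zeros in $(t_1,t_K)$, and no other by Lemma 3.1. In the second, $p_{\mathbf v}(s)\ge2\rho-Z\|\mathbf v\|\eta_0\ge0$. Thus $g(s)>0$.

Let $t_j$ be the spike nearest to $s$. No $\xi_i$ lies between them. A negative value of $g$ between $s$ and $t_j$ would give an alternation of length $2K+1$. So $g\ge0$ on this segment.

*Case 2: $t_j+\eta_0<s<t_{j+1}-\eta_0$ for some $j$.* In the definition of $\mathbf v$, replace the node $\xi_j$ by $s$ and prescribe $p_{\mathbf v}(s)=0$. Again $\|\mathbf v\|\le H$. Also $\mathbf c\le0$ outside $S^*$, as one sees by prescribing a negative value at $s$ and letting it tend to zero.

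The new function $g$ is positive at $s$ and on $S^*$, and negative at the remaining $\xi_i$. Negative values in both $(t_j,s)$ and $(s,t_{j+1})$ would give an alternation of length $2K+1$. So $g\ge0$ on one of these two segments.

In both cases, $p_k\ge-h_k\|\mathbf v\|\ge-Hh_k$ wherever $g\ge0$. □

Apply Lemma 3.4 with $d=2K$ to the segment given by Lemma 3.5. By (1),

$$\operatorname{dist}(s_k,S_k)\ge\frac{\operatorname{dist}(s_k,S^*)}{2MH}.$$

The selected atoms whose distance to $S^*$ lies in $[2^j/n,2^{j+1}/n)$ are thus at least $2^j/(2MHn)$ apart. They lie in $2K$ intervals of length $2^j/n$. Summing over $j$, and adding the $K$ true atoms,

$$T\le K+2K(2MH+1)(1+\log_2n)\le CK^{3/2}(K+Z)^3\rho\,\kappa(\eta_0)\log n. \tag{4}$$

This bound holds for every exponential dictionary. It remains to estimate $\kappa$.

**Lemma 3.6.** *Under the assumptions of Theorem 3.2, $\kappa(\eta)\le\sqrt{2K}\,\eta^{-C}$, where $C$ depends only on $\sigma/\tau$.*

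*Proof.* See Appendix 6.5. □

We have $K\le2/\delta$, $Z=\sigma^{-2}\le\delta^{-2}$ and $\delta\le1/2$. Lemma 3.6 gives first $\eta_0\ge\delta^C$, and then $\kappa(\eta_0)\le\delta^{-C}$. Theorem 3.2 follows from (4). □

## 4. Comparison of OMP and NNOMP

The following result shows that OMP has no guarantee like Theorem 3.1. It also shows that a logarithm is unavoidable for NNOMP. As usual, OMP stops when all correlations vanish.

**Proposition 4.1.** *Let $\mathbf e=\mathbf 0$, and assume that $S^*$ contains two adjacent grid points.*

*(a) If OMP recovers $\mathbf x^*$ in $T$ iterations, then $\min(K+T,m)+Z\ge c\,n^{1/3}$. In particular, OMP fails when $n>C(m+Z)^3$.*

*(b) Let $K=2$ and $t_1\le1/2$. Let $x_2^*/x_1^*$ be small enough for $t_1$ to be selected first. Then NNOMP recovers $\mathbf x^*$ in $\Theta(\log n)$ iterations, with constants depending only on $Z$.*

*Proof.* (a) Consider the iteration at which OMP selects the second of the two adjacent points, say $s$. The residual is a combination of at most $K+T$ atoms. It has therefore at most $d=\min(K+T,m)$ sign changes. Its correlation function vanishes at the first point, and its modulus on $\mathcal G$ is maximal at $s$. Apply Lemma 3.4 to the residual or its opposite, with $I=[\frac1n,1]$ and $H=1$. This gives $n\le4M\le C(d+Z)^3$.

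(b) The residual $\mathbf r_1$ is a combination of two atoms. By Lemma 3.1, the only zero of $p_1$ is $t_1$, and it is simple. By (2), $p_1(t_2)>0$. So $p_1$ is positive exactly to the right of $t_1$. Set $b_1=1$.

Let $k\ge2$. Assume that all selected atoms other than $t_1$ lie strictly to the right of $t_2$, and let $b_k$ be the leftmost one. The least squares residual on $\{t_1,b_k\}$ has the form

$$\mathbf r=c_1\mathbf a(t_1)+x_2^*\mathbf a(t_2)+c_3\mathbf a(b_k)\neq\mathbf 0 .$$

The function $p_{\mathbf r}$ vanishes at $t_1$ and $b_k$. By Lemma 3.1, $c_1$ and $c_3$ are negative, so the least squares weights are positive. The same lemma shows that the two zeros are simple and that there is no other. As $x_2^*p_{\mathbf r}(t_2)=\|\mathbf r\|^2$, the function $p_{\mathbf r}$ is positive exactly on $(t_1,b_k)$. Hence (1) holds and $\mathbf r=\mathbf r_k$. Either $s_k=t_2$, or the assumption persists with $b_{k+1}=s_k$.

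Lemma 3.4, with $d=2$, $I=[t_1,b_k]$ and $H=1$, gives

$$\frac1{2M}\le\frac{s_k-t_1}{b_k-t_1}\quad(k\ge1),\qquad\frac{s_k-t_1}{b_k-t_1}\le1-\frac1{2M}\quad(k\ge2).$$

Recovery occurs exactly when $s_k-t_1=1/n$, which takes $\Theta(\log n)$ iterations. □

## 5. Discussion and conclusion

### 5.1. Contributions

For incoherent dictionaries, the sign constraint leaves the iterates unchanged [12]. For the coherent dictionaries studied here, it is decisive. The coefficient error of OMP may gain a sign change at each iteration, whereas that of NNOMP never has more than $2K$. The NNOMP correlation function then behaves like a polynomial of fixed degree, and on fine grids the selection rule locates each spike by bisection.

To our knowledge, Theorem 3.1 is the first exact recovery guarantee for NNOMP in Gaussian deconvolution which holds for all non-negative $K$-sparse vectors with a number of iterations sublinear in $n$.

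### 5.2. Limits and open questions

All results assume exact arithmetic. The constants were not optimized, and the bound of Theorem 3.1 is smaller than $n$ only on very fine grids. Whether its exponent must grow with $K$ is left open. The factor $\gamma$ and the constants of Theorem 3.3 come from compactness and are not explicit.

For NNOLS and for support compression, only the setting of Theorem 3.3 is covered. The suboptimal version of NNOLS [18] is not analyzed. Finally, counting sign changes is a one-dimensional argument, so image deconvolution would require another idea.

## 6. Appendix

### 6.1. Useful facts and proof of Lemma 3.1

Two classical results are used.

- *Descartes' rule* [14, Part V, Problem 77]. If $\lambda_1<\dots<\lambda_N$ and $\mathbf c\ne\mathbf 0$, the function $f(t)=\sum_jc_je^{\lambda_jt}$ has at most as many real zeros, with multiplicity, as $\mathbf c$ has sign changes.
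- *Markov's inequality* [1, Section 5.1]. A polynomial $P$ of degree at most $D$ satisfies $|I|\max_I|P'|\le2D^2\max_I|P|$ on every segment $I$.

If $f$ has an alternation of length $\ell$, so does $\mathbf c$. Indeed, $\mathbf c$ has at least $\ell-1$ sign changes, and the claim is clear if it has more. If it has exactly $\ell-1$, then $f$ has no zero beyond the last point of the alternation. So $f$ is positive near $+\infty$, and the last nonzero entry of $\mathbf c$ is positive.

Now $v_i=\omega_if(z_i)$ with $f(z)=\sum_{u\in X}c_ue^{uz}/\nu(u)$. Also $\nu p_{\mathbf v}$ is the exponential sum

$$F_{\mathbf v}(t)=\sum_iv_i\omega_ie^{z_it}.$$

Lemma 3.1 follows by applying Descartes' rule and the above claim to these two sums. □

### 6.2. Proof of Lemma 3.2

Extend $F=F_{\mathbf v}$ to the complex plane and let $\Phi(\varrho)=\max_{|w|\le\varrho}|F(w)|$. Set $\Gamma=8^{d+1}e^{9Z}$. Define $\mathcal U_d$ as the set of vectors such that $\Phi(8)<\Gamma\Phi(1)$ and $F$ has at most $d$ zeros in $[0,1]$, with multiplicity. This cone is open by continuity and Hurwitz's theorem.

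*Vectors with few sign changes belong to $\mathcal U_d$.* Let $\mathbf v\ne\mathbf 0$ have $d'\le d$ sign changes. The condition on zeros follows from Lemma 3.1. Choose $\zeta_1,\dots,\zeta_{d'}\in[-Z,Z]$ at the sign changes, and put

$$\Pi_j(z)=\prod_{l\le j}(z-\zeta_l),\qquad b_j=\sum_iv_i\omega_i\Pi_j(z_i).$$

The nonzero terms of $b_{d'}$ have the same sign, so $\sum_i|v_i\omega_i\Pi_{d'}(z_i)|=|b_{d'}|$.

Expand $z\mapsto e^{zw}$ by Newton's formula at the nodes $\zeta_l$. The remainder is $\Pi_{d'}(z)$ times a divided difference of order $d'$. Divided differences of order $j$ on $[-Z,Z]$ are bounded by $|w|^je^{Z|w|}/j!$. Therefore

$$|F(w)|\le e^{Z|w|}\sum_{j\le d'}|b_j|\frac{|w|^j}{j!}.$$

Since $b_j=(\Pi_j(\frac{d}{dw})F)(0)$, Cauchy's estimates give

$$|b_j|\le\sum_{l\le j}\binom jlZ^{j-l}\,l!\,\Phi(1)\le j!\,e^Z\Phi(1).$$

Hence $\Phi(8)<\Gamma\Phi(1)$.

*Factorization.* Let $\mathbf v\in\mathcal U_d$. Let $P$ be the monic polynomial whose roots are the zeros of $F$ in $|w|\le2$, with multiplicity. It has real coefficients. Denote its degree by $D_0$.

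By the maximum principle, $|F/P|\le\Lambda:=6^{-D_0}\Phi(8)$ on $|w|\le8$. At some point $w_0$ with $|w_0|\le1$, we have $|F/P|\ge3^{-D_0}\Phi(1)$. Thus $2^{D_0}\le\Gamma$.

The function $U=\log(\Lambda/|F/P|)$ is non-negative and harmonic on $|w|<2$, and $U(w_0)\le\log\Gamma$. Harnack's inequality gives $U\le9\log\Gamma$ on $|w|\le1$. The gradient estimate for non-negative harmonic functions then gives $|\nabla U|\le2U\le18\log\Gamma$ on $[0,1]$.

Take $G=F/(P\nu)$, changing the sign of $P$ if needed, and $D=\lceil18\log\Gamma+Z\rceil$. □

### 6.3. Proof of Lemma 3.3

The points $u_i$ are distinct. Split $[0,1]$ into $D$ intervals of length $1/D$. It suffices to bound $N$ by $CKD^6\log n$ when all the points lie in one of them.

On such an interval, the factor $G$ of Lemma 3.2 varies by a ratio at most $e$. So there are polynomials $P_i$ of degree at most $D$ with

$$P_i(u_j)\le0\ \ (j<i),\qquad P_i(u_i)=1,\qquad|P_i(u_j)|\le6K\ \ (j\ge i).$$

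We use the classical device of Fekete points. For $i\le N-D$, let $V_i$ be the largest modulus of a Vandermonde determinant on $D+1$ points of $\{u_i,\dots,u_N\}$. This sequence is non-increasing and lies in $[n^{-D^2},1]$. Group the indices according to $\lfloor-\log_2V_i\rfloor$. There are at most $1+D^2\log_2n$ groups.

Fix a group. Let $L_0,\dots,L_D$ be the Lagrange polynomials of a maximizing set of points for its last index. For $i$ in the group, $L_l(u_i)$ is a ratio of two Vandermonde determinants, so $|L_l(u_i)|\le2$. Thus $u_i$ belongs to

$$E=\Big\{t\in\mathbb R:\ \sum_lL_l(t)^2\le4(D+1)\Big\}.$$

The set $E$ is a union of at most $D$ segments, since $\sum_lL_l^2$ has degree $2D$.

For $i$ in the group, $|P_i|\le6K$ at the interpolation nodes. Hence $|P_i|\le12K(D+1)$ on $E$. Suppose that $j<i$ are in the group and that $u_j,u_i$ lie in the same segment $I$ of $E$. Since $P_i(u_i)-P_i(u_j)\ge1$, Markov's inequality gives

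$$|u_i-u_j|\ge\frac{|I|}{24KD^2(D+1)}.$$

Each group has therefore at most $CKD^4$ elements, which proves the bound. □

### 6.4. Proof of Lemma 3.4

Write $p=p_{\mathbf v}=PG$. Split a segment $I'\subset[0,1]$ into $D$ equal parts, and apply Markov's inequality to $P$ on each of them. This gives

$$|I'|\max_{I'}|p'|\le(2eD^3+D)\max_{I'}|p|\le M\max_{I'}|p|.$$

Take for $I'$ the convex hull of $I\cup\{u\}$. Put $\Omega=\max_{I'}|p|$ and $\varepsilon=|u-s|\ge1/n$. Since $H\ge1$, we may assume $\varepsilon\le|I|/(2M)$.

Every point of $I'$ is within $\varepsilon$ of $I\cap\mathcal G$. Hence $\Omega\le Hp(s)+\varepsilon M\Omega/|I|$, which gives $\Omega\le2Hp(s)$. Finally,

$$p(s)\le p(s)-p(u)\le2\varepsilon MHp(s)/|I|.\qquad\square$$

### 6.5. Proof of Lemma 3.6

Rescale the axis so that $\sigma=1$. The points of $X$ are still $\eta$-separated. Constants may depend on the rescaled step $\tau$. With $b=\lfloor1/(100\tau)\rfloor\ge1$, every unit interval contains at most $3b$ points of $X$.

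Let $L\ge1$, to be chosen below. Fix a point of $X$ and translate it to $0$. Let $Y$ be the set of the other points of $X$ in $[-L,L]$, and let $N=|Y|$. Then $N+1\le\min(9bL,m)$. So there are $N+1$ consecutive sampling instants $\chi_0<\dots<\chi_N$ in $[-L/10,L/10]$. Define

$$\varphi(t)=e^{-t^2/2+\chi_0t}\prod_{u\in Y}\frac{e^{\tau t}-e^{\tau u}}{1-e^{\tau u}}=\sum_{i=0}^Nc_i\,e^{\chi_i^2/2}e^{-(t-\chi_i)^2/2}.$$

Then $\varphi(0)=1$ and $\varphi=0$ on $Y$. Moreover,

$$\sum_i|c_i|\le\prod_{u\in Y}\coth\frac{\tau|u|}2\le\prod_{u\in Y}\Big(1+\frac2{\tau|u|}\Big)\le\Lambda:=(3/\tau)^{9bL}\eta^{-6b}.$$

For $|t|>L$, we have $|\varphi(t)|\le\Lambda e^{-0.4t^2}$. Thus

$$\sum_{u\in X\setminus\{0\}}|\varphi(u)|\le12b\Lambda e^{-0.4L^2}\le\tfrac12$$

for $L=C\sqrt{\log(1/\eta)}$. With this choice, $\varphi(t)$ is the inner product of the unnormalized pulse at $t$ with a vector of norm at most $\Lambda e^{L^2/200}\le\eta^{-C}$.

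Let $\tilde A_X$ be the matrix of unnormalized pulses. Given a vector $\mathbf g$, apply the construction at a point of $X$ where $|g_u|$ is maximal. We get

$$\tfrac12\|\mathbf g\|_\infty\le\Big|\sum_{u\in X}g_u\varphi(u)\Big|\le\eta^{-C}\|\tilde A_X\mathbf g\|.$$

The columns of $\tilde A_X$ have norm at most $C$, and $|X|\le2K$. The lemma follows. □

### 6.6. Proof of Theorem 3.3

Constants may now depend on the quantities listed in the theorem. Normalize $\|\mathbf x^*\|_1=1$ and write $R_k=\|\mathbf r_k\|$. By (3), $R_k^2\le h_k\le R_k\le1$. Split $[0,1]$ into $K$ *cells* according to the nearest spike.

The stability estimate below is a standard certificate argument [4, 10]. The use of local concavity follows the spirit of [6, 13], with the normalized residual in place of an optimal dual variable.

#### 6.6.1. Stability and shape of the correlation function

Let $\mathcal K$ be the compact set of tuples $(\mathbf v,t_1,\dots,t_K)$ such that:

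- the real points $t_i$ are separated as in the theorem;
- $\mathbf v$ is a unit vector with at most $2K$ sign changes;
- $p_{\mathbf v}\le0$ on $[0,1]$, and $p_{\mathbf v}(t_i)=0$ for all $i$.

By Lemma 3.1(b), the $t_i$ are zeros of order exactly two and $p_{\mathbf v}$ has no other zero. By compactness, there are $c_0>0$ and $\varrho_0\in(0,\delta/3]$ such that $p_{\mathbf v}''\le-2c_0$ within $\varrho_0$ of each $t_i$. Likewise, $-p_{\mathbf v}(t)\ge c\min_i(t-t_i)^2$ on $[0,1]$.

Every admissible support occurs in $\mathcal K$. To see this, solve the $2K$ equations $p_{\mathbf v}(t_i)=p'_{\mathbf v}(t_i)=0$ with a unit vector supported on $2K+1$ entries. By Lemma 3.1(b), $p_{\mathbf v}$ has constant sign. No solution is supported on $2K$ entries, so the vectors $\mathbf a(t_i),\mathbf a'(t_i)$ are linearly independent. This holds uniformly in the support, by compactness.

Let $\mathbf x\ge\mathbf 0$ and $\mathbf r=\mathbf y-A\mathbf x$. Write $\sum^{(i)}$ for sums over cell $i$, and $\lambda_i=\sum^{(i)}x_u$. Then

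$$\sum\nolimits^{(i)}x_u(u-t_i)^2+|\lambda_i-x_i^*|+\Big|\sum\nolimits^{(i)}x_u(u-t_i)\Big|\le C\|\mathbf r\|. \tag{5}$$

The first term is bounded by using $-\sum_ux_up_{\mathbf v}(u)=\langle\mathbf v,\mathbf r\rangle$, with $\mathbf v$ as above. The other two are then bounded by expanding $\mathbf a(u)$ to first order at $t_i$ and using linear independence.

If $\mathbf r_k\ne\mathbf 0$, some $t_i$ is not active. Then (5) gives $x_i^*\le Cn^2R_k$, that is,

$$R_k\ge c/n^2. \tag{6}$$

Fix a small $\varrho\le\varrho_0$, and then a small $\varepsilon_0>0$. Let $U_i=[t_i-\varrho,t_i+\varrho]$. Call $k$ *narrow* if $0<h_k\le\varepsilon_0R_k$. We claim that for narrow $k$,

$$p_k''\le-c_0R_k\ \text{ on each }U_i,\qquad p_k<0\ \text{ on }[0,1]\setminus\textstyle\bigcup_i\operatorname{int}U_i. \tag{7}$$

Indeed, the corresponding inequalities for $p_{\mathbf v}$ hold on a neighborhood of $\mathcal K$. For narrow $k$ we have $R_k\le\varepsilon_0$, so $1/n\le C\sqrt{\varepsilon_0}$ by (6). The vector $\mathbf v=\mathbf r_k/R_k$ has at most $2K$ sign changes. It satisfies $p_{\mathbf v}\le\varepsilon_0+Z/n$ on $[0,1]$, and $|p_{\mathbf v}(t_i)|\le\rho_0\varepsilon_0$ by (3). By compactness, $(\mathbf v,t_1,\dots,t_K)$ lies in that neighborhood once $\varepsilon_0$ is small enough.

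For narrow $k$, (5) also gives $c\le\lambda_i\le C$. So each cell contains an active atom. By (7), $p_k$ is non-negative in cell $i$ exactly on a segment $[\alpha_i,\beta_i]\subset U_i$, whose length we denote by $w_i$. The active atoms of the cell belong to $\{\alpha_i,\beta_i\}$.

#### 6.6.2. NNOMP

If $k$ is not narrow, then $\operatorname{dist}(s_k,S_k)\ge\varepsilon_0/Z$, because $p_k$ is $ZR_k$-Lipschitz. There are at most $C$ such iterations.

Let $k$ be narrow, with $s_k$ in cell $i$. Put $w=w_i$ and $d=|s_k-t_i|$. The constants in (8) below do not depend on $\varrho$ or $\varepsilon_0$.

We have $R_k^2\le h_k\le CR_kw^2$. By (5), $t_i$ is therefore within $Cw^2$ of $[\alpha_i,\beta_i]$. At the midpoint of this segment, $|p_k'|\le CR_kw^2$. By (7), $s_k$ is within $Cw^2+1/n$ of the midpoint. Since $(\alpha_i,\beta_i)$ contains no point of $S_k$,

$$d\le\frac w2+Cw^2+\frac1n,\qquad\operatorname{dist}(s_k,S_k)\ge\frac w2-Cw^2-\frac1n .$$

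For small $\varrho$, we have $Cw\le1/4$. Treating separately the cases $w\le8d$ and $w>8d$, we obtain

$$\operatorname{dist}(s_k,S_k)\ge d-Cd^2-2/n. \tag{8}$$

Consider two atoms selected at narrow iterations on the same side of $t_i$, at distances $d<d'\le\varrho$. Whichever was selected last, (8) implies

$$d\le\frac{d'}2\Big(1+2Cd'+\frac4{nd'}\Big).$$

Take $\varrho\le1/(8C)$, and sort those distances which are at least $16/n$. Consecutive ratios are at most $3/4$, so the terms $2Cd'+4/(nd')$ have a bounded sum. There are thus at most $\log_2n+O(1)$ such distances. At most 16 grid points are closer to $t_i$ on that side. Summing over the $2K$ sides proves item 1.

#### 6.6.3. NNOMP with support compression

An iteration which is not narrow multiplies $R_k^2$ by at most $1-\varepsilon_0^2$. By (6), there are $O(\log n)$ of them. The narrow indices can therefore be split into $O(\log n)$ blocks of consecutive indices, in each of which $R/2\le R_k\le R$ for some $R$. We show that a block has length $O(\log^Kn)$.

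In cell $i$, define the mean $\bar u_i=\lambda_i^{-1}\sum^{(i)}x_uu$ and the spread $\theta_i=\sum^{(i)}x_u(u-\bar u_i)^2$. By (5),

$$\theta_i=\lambda_i(\bar u_i-\alpha_i)(\beta_i-\bar u_i)\le CR .$$

Let $W=\sqrt{h_k/R_k}$, so that $c/n\le W\le\sqrt{\varepsilon_0}$. Then $w_i\le CW$ for all $i$. This is clear if $w_i<3/n$. Otherwise the middle third of $[\alpha_i,\beta_i]$ contains a grid point, at which $p_k\ge cRw_i^2$.

*Gain of one iteration.* If $s_k$ lies in cell $i$, then

$$R_k^2-R_{k+1}^2\ge cR(h_k+\theta_i). \tag{9}$$

This follows from two feasible updates. The first moves a mass $\zeta=cR$ from the heavier active atom of the cell to $s_k$. It lowers the squared error by at least $2\zeta h_k-C\zeta^2W^2\ge cRh_k$.

The second moves a total mass $\zeta=c\theta_i/W^2$ from $\alpha_i$ and $\beta_i$ to $s_k$, keeping the mean fixed. It is feasible because both weights are at least $\theta_i/w_i^2$. It lowers the squared error by at least $2\zeta h_k-C\zeta^2W^4\ge cR\theta_i$.

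*Total gain of a run.* Let $Q$ be a set of cells. A *$Q$-run* is a set of consecutive indices of the block during which each cell of $Q$ keeps the same two active atoms. Let $T_q$ be the maximal length of a $Q$-run with $|Q|=q$. We have $T_K\le1$, since the active set determines the residual.

Fix a $Q$-run with $|Q|=q<K$. At index $k$, put $\Theta_k=\sum_{i\notin Q}\theta_i$ and $E_k=R(h_k+\Theta_k)$. Then $cn^{-6}\le E_k\le CR^2$. Let $k<l$ be in the run, and let primes refer to index $l$. Set

$$\Delta=\sum_{i\notin Q}\big(|\lambda_i'-\lambda_i|+|\bar u_i'-\bar u_i|\big).$$

We claim that

$$R_k^2-R_l^2\le CE_k,\qquad\Delta\le C\sqrt{E_k}. \tag{10}$$

Write $\mathbf a[\cdot,\cdot]$ for divided differences. A cell $i\notin Q$ contributes to $\mathbf r_k-\mathbf r_l$ the vector

$$(\lambda_i'-\lambda_i)\,\mathbf a(\bar u_i)+\lambda_i'(\bar u_i'-\bar u_i)\,\mathbf a[\bar u_i,\bar u_i']+O(\theta_i+\theta_i').$$

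A cell $i\in Q$ contributes an exact combination of $\mathbf a(\alpha_i)$ and $\mathbf a[\alpha_i,\beta_i]$. These $2K$ vectors are within $O(\varrho)$ of the vectors $\mathbf a(t_i),\mathbf a'(t_i)$, so they are uniformly independent. Hence

$$\Delta\le C\big(\|\mathbf r_k-\mathbf r_l\|+\Theta_k+\Theta_l\big). \tag{11}$$

Next, (1) gives the identity

$$R_k^2-R_l^2+\|\mathbf r_k-\mathbf r_l\|^2=2\sum_ux_u^{(l)}p_k(u).$$

The cells of $Q$ contribute nothing to this sum. By the concavity in (7), a cell $i\notin Q$ contributes at most

$$\lambda_i'\big[p_k(\bar u_i)+p_k'(\bar u_i)(\bar u_i'-\bar u_i)\big]-cR\theta_i'\le CR\theta_i+CRW|\bar u_i'-\bar u_i|-cR\theta_i' .$$

Insert (11), and use that $W\le\sqrt{\varepsilon_0}$ is small and that $R^2W^2\le2Rh_k$. This yields

$$R_k^2-R_l^2+\|\mathbf r_k-\mathbf r_l\|^2+R\,\Theta_l\le CE_k.$$

Together with (11) and $E_k/R\le C\sqrt{E_k}$, this proves (10).

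*Recursion.* Cut the run into phases. A phase starts at an index $k_0$, with $E=E_{k_0}$, and ends just before the first $k$ with $E_k<E/2$. There are $O(\log n)$ phases. For a small constant $\varepsilon$, call an index $k$ of the phase *productive* if $R_k^2-R_{k+1}^2\ge\varepsilon E$. By (10), a phase has at most $1+C/\varepsilon$ productive indices.

Consider a string of consecutive unproductive indices in the phase, starting at $k$. By (9), $Rh_k\le C\varepsilon E$. So some cell $i\notin Q$ has $R\theta_i\ge E/(4K)$ at index $k$. It has two active atoms $\alpha<\beta$, with $\beta-\alpha\le C\sqrt{\varepsilon E}/R$.

Suppose that, at an index $l$ of the string, the active atoms of this cell lie in $\{\alpha,\beta\}$. Apply (10) from $k_0$ to $k$ and from $k_0$ to $l$. The spread at $l$ then differs from the spread at $k$ by at most

$$C(\beta-\alpha)\sqrt E\le C\sqrt\varepsilon\,E/R .$$

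For small $\varepsilon$, it is thus at least $E/(8KR)$. So both atoms are active at $l$. Moreover $s_l$ is not in this cell, since otherwise (9) would make $l$ productive. The supposition therefore holds at $l+1$.

By induction, the string is a $(Q\cup\{i\})$-run. Hence $T_q\le C(T_{q+1}+1)\log n$. This gives $T_0\le C\log^Kn$ and proves item 2.

#### 6.6.4. NNOLS

Write $\mathbf r_k=\sum_i\mathbf d_i$, with $\mathbf d_i=x_i^*\mathbf a(t_i)-\sum^{(i)}x_u^{(k)}\mathbf a(u)$. By (5) and Taylor's formula, $\|\mathbf d_i\|\le C_1R_k$ for some $C_1\ge1$. Some cell satisfies $\langle\mathbf r_k,\mathbf d_i\rangle\ge R_k^2/K$.

Let $\zeta=1/(KC_1^2)$. Multiply the weights of that cell by $1-\zeta$, and add $\zeta x_i^*$ at $t_i$. The resulting vector is non-negative and supported in $J_k\cup\{t_i\}$. Its residual is $\mathbf r_k-\zeta\mathbf d_i$. The NNOLS selection does at least as well, so

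$$R_{k+1}^2\le\big(1-(KC_1)^{-2}\big)R_k^2 .$$

By (6), the residual vanishes after $O(\log n)$ iterations. This proves item 3. □
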